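\documentclass[10pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}

\newcommand{\D}{\mathcal D}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Hess}{Hess}

\title{The Fisher-Rao geometry of matrix beta and Dirichlet distributions:
negative curvature and the best dimension-free Ricci bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider the Fisher-Rao metric on the Dirichlet distributions with $n\geq2$ parameters whose components are real, complex or quaternionic Hermitian matrices of size $m\geq1$. Beta distributions are the case $n=2$, $m=1$. We prove that this metric is complete, that its sectional curvature is negative, and that its Ricci curvature is larger than $-\kappa$, where $\kappa\approx0.58$ is given explicitly in terms of the trigamma function. This is the best constant that does not depend on $n$ and $m$, and it is already the best one independent of $n$ for $m=1$. We also find the exact asymptotics of the infimum of the Ricci curvature as $m\to\infty$. As a consequence, Fr\'echet means are unique and dimension-free comparison estimates hold on the products of matrix beta manifolds associated with matrix canonical moments.
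\end{abstract}

\section{Introduction}

The Fisher information turns a parametric family of probability distributions into a Riemannian manifold, and what can be done on this manifold depends largely on its curvature. On a complete and simply connected manifold, negative curvature makes geodesics and centroids unique. A lower bound on the curvature controls the volume of balls and the second derivatives of the distance. For models with many parameters, it matters how this lower bound depends on the dimension.

Le Brigant and Puechmorel \cite{lp} showed that the sectional curvature $K$ of the family of beta distributions is negative and bounded from below, without an explicit bound. With Preston \cite{lpp}, they realized the Dirichlet family as a hypersurface of Minkowski space, extended the negativity to every dimension, obtained completeness, and conjectured that $K\geq-1/2$ for beta distributions. Qi proved this bound on the diagonal of the parameter space \cite{qi2021}, and later showed that $K$ decreases along the diagonal \cite{qi2026}. Cort\'es Oyarce and Petrache \cite{cp} bound the curvature of any exponential family in terms of its skewness. This gives no uniform bound here, because the skewness of the beta family is unbounded.

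In this work, we strengthen the theorem of \cite{lp} in two directions. First, we allow any number $n$ of parameters, and we replace scalar variables by Hermitian matrices of any size $m$ over $\mathbb R$, $\mathbb C$ or $\mathbb H$. These families include the laws of the canonical moments of random matrix measures \cite{dn}. They are not covered by \cite{lpp}, whose convexity assumption fails for large $m$. Second, we bound the Ricci curvature, which is a sum of $n-1$ negative sectional curvatures. A bound $K\geq-1/2$ in every dimension would only give $\Ric\geq-\frac{n-1}{2}g$. We prove that for all $n\geq2$ and $m\geq1$,
\begin{equation}\label{kappa}
K<0\quad\text{and}\quad \Ric>-\kappa\,g,\qquad\text{where}\quad
\kappa=\sup_{x>0}\frac{-\psi''(x)}{4\psi'(x)\,(x\psi'(x)-1)}\in(0.58,\,0.5875]
\end{equation}
and $\psi$ is the digamma function. For $m=1$, the infimum of the Ricci curvature tends to $-\kappa$ as $n\to\infty$, so that no better constant works in all dimensions. In particular, $\kappa$ cannot be replaced by $1/2$, and this already fails for $n=3$. We do not claim that $\kappa$ is optimal for a fixed $n$. For beta distributions, \eqref{kappa} gives $K>-\kappa$ and not the conjectured $-1/2$. To our knowledge, neither a dimension-free Ricci bound nor the sign of the curvature for $m\geq2$ was known.

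Section \ref{sec:geometry} contains the estimates on polygamma functions, the proof of \eqref{kappa} and of its optimality (Theorem \ref{thm:main}), and the asymptotics for large matrices (Theorem \ref{thm:large}). Section \ref{sec:moments} draws consequences for the product manifolds attached to canonical moments.

\section{Geometry of the matrix Dirichlet manifold}\label{sec:geometry}

\subsection{The matrix Dirichlet manifold}

Throughout, $n\geq2$ and $m\geq1$ are integers, and $d\in\{1,2,4\}$ is the real dimension of $\mathbb R$, $\mathbb C$ or $\mathbb H$. We set
\[
\gamma=\frac d2,\qquad c=(m-1)\gamma,\qquad \Gamma_m(x)=\prod_{j=0}^{m-1}\Gamma(x-j\gamma).
\]
Let $x_1,\dots,x_n>c$ and $t=x_1+\dots+x_n$. The matrix Dirichlet distribution with these parameters is carried by the $n$-tuples of positive definite Hermitian $m\times m$ matrices with $X_1+\dots+X_n=I$. Its density with respect to a suitably normalized Lebesgue measure is
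\[
\frac{\Gamma_m(t)}{\Gamma_m(x_1)\cdots\Gamma_m(x_n)}\prod_{i=1}^n(\det X_i)^{x_i-c-1},
\]
where $\det$ is the product of the $m$ eigenvalues \cite{or,fk}. We denote by $\D_{n,m}$ the parameter space $(c,\infty)^n$ with its Fisher-Rao metric $g$, leaving $d$ implicit. Thus $\D_{2,m}$ is the matrix beta manifold, $\D_{n,1}$ is the Dirichlet manifold of \cite{lpp}, and $\D_{2,1}$ is the beta manifold of \cite{lp}.

\subsection{The Fisher-Rao metric}

For $x>c$, let
\[
P(x)=\sum_{j=0}^{m-1}\psi'(x-j\gamma),\qquad f(x)=\frac1{P(x)}.
\]
Both $f$ and $f'$ are positive. At a point of $\D_{n,m}$ we write
\[
f_i=f(x_i),\quad f_t=f(t),\quad a_i=f'(x_i),\quad a_t=f'(t),\quad B=f_t-\sum_{i=1}^nf_i .
\]
We will use the classical formulas \cite[Chapter 5]{nist}
\begin{equation}\label{laplace}
\psi'(x)=\sum_{l\geq0}\frac1{(x+l)^2}=\int_0^\infty k(s)e^{-xs}ds=\frac1x\int_0^\infty k(r/x)e^{-r}dr,\qquad k(s)=\frac{s}{1-e^{-s}}.
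\end{equation}

\begin{proposition}\label{prop:metric}
We have $B>0$, and the metric and its inverse are
\[
g=\sum_{i=1}^n\frac{dx_i^2}{f_i}-\frac{dt^2}{f_t},\qquad g^{il}=f_i\delta_{il}+\frac{f_if_l}{B}.
\]
\end{proposition}
\begin{proof}
The family is exponential, so $g$ is the Hessian of $\sum_i\ln\Gamma_m(x_i)-\ln\Gamma_m(t)$. Since $k$ is increasing, $x\psi'(x)$ is strictly decreasing by \eqref{laplace}. So is $xP(x)$, because each $x/(x-j\gamma)$ is nonincreasing. Hence $f(x)/x$ is strictly increasing, and $f_t=\sum_ix_if_t/t>\sum_if_i$. The inverse is given by the Sherman-Morrison formula.
\end{proof}

\subsection{Some inequalities for the polygamma functions}

The first property will determine the sign of the curvature. For $m=1$ it follows from the work of Yang \cite{yang}, on which \cite{lp,lpp} rely.

\begin{proposition}\label{prop:h}
The function $f(x)/(xf'(x))$ is strictly increasing on $(c,\infty)$. Consequently $f_t/a_t>\sum_if_i/a_i$.
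\end{proposition}
\begin{proof}
The function $sk'(s)/k(s)=1-s/(e^s-1)$ is strictly increasing, so $\tau\mapsto k(re^{-\tau})$ is strictly log-convex for every $r>0$. By \eqref{laplace} and H\"older's inequality, $\tau\mapsto\ln\psi'(e^\tau)$ is strictly convex. It is also decreasing. Composing it with the increasing concave function $\ln(e^\tau-j\gamma)$ shows that $\psi'(e^\tau-j\gamma)$ is strictly log-convex in $\tau$. The same is then true of the sum $P(e^\tau)$, whose logarithmic derivative is $-xf'(x)/f(x)$ at $x=e^\tau$. This proves the first claim, and the second follows as in Proposition \ref{prop:metric}.
\end{proof}

The lower bound requires finer information. We set
\[
F(x)=\frac1{\psi'(x)},\qquad u(x)=x-F(x),\qquad \lambda=4\kappa=\sup_{x>0}\frac{F'(x)}{u(x)}.
\]
In the next proposition, part (i) is classical and the convexity of $F$ is known (see \cite{aw,lpp}). The function $\Omega$ in the proof is even completely monotonic \cite{qi2020}, but we only need its monotonicity, which we prove directly.

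\begin{proposition}\label{prop:scalar}
The following properties hold.
\begin{itemize}
\item[(i)] $F(x)<\min(x,x^2)$ for $x>0$, and $0<\frac12-u(x)<\frac1{12x-6}$ for $x>\frac12$.
\item[(ii)] The function $(x+1)^2u'(x)$ is positive and decreasing on $(0,\infty)$. In particular $F$ is strictly convex, $0<F'<1$, and $-\psi''<\psi'^2$.
\item[(iii)] $2.32<\lambda\leq2.35$.
\end{itemize}
\end{proposition}
\begin{proof}
(i) The series in \eqref{laplace} exceeds both $x^{-2}$ and $x^{-1}$. For $x>\frac12$, let $q_\theta(x)=(x-\frac12)/((x-\frac12)^2+\theta)$. Then
\[
q_{1/12}(x)-q_{1/12}(x+1)=\frac{x^2-1/3}{x^4-x^2/3+1/9}<\frac1{x^2}<\frac1{x^2-1/4}=q_0(x)-q_0(x+1).
\]
Summing over $x,x+1,\dots$ gives $q_{1/12}<\psi'<q_0$, which is the second claim.

(ii) Two integrations by parts in \eqref{laplace} give
\[
\alpha(x):=x^2\psi'(x)-x-\frac12=\int_0^\infty k''(s)e^{-xs}ds,\qquad
k''(2\sigma)=\frac{\sigma\cosh\sigma-\sinh\sigma}{2\sinh^3\sigma}.
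\]
The numerator and denominator of the last fraction vanish at $0$, and the quotient of their derivatives is $\sigma/(3\sinh2\sigma)$, which decreases. By the monotone form of l'H\^opital's rule, $k''$ is positive and decreasing, with $k''(0)=1/6$. Hence $\alpha$ decreases to $0$, and $x^2\alpha'(x)=-\int_0^\infty rk''(r/x)e^{-r}dr$ decreases to $-1/6$. It follows that
\[
\Omega(x):=x^4\big(\psi'(x)^2+\psi''(x)\big)=\big(\alpha(x)+\tfrac12\big)^2+x^2\alpha'(x)
\]
decreases to $1/12$, and in particular is positive. Now $(x+1)^2u'=G/\Pi^2$, where
\[
G(x)=(x+1)^2\Omega(x),\qquad \Pi(x)=x^2\psi'(x)=1+\frac{x^2}{F(x+1)}.
\]
Thus $u'>0$, that is $F'<1$, and it remains to prove that $xG'/(2G)<x\Pi'/\Pi$. By (i), $x+\frac12<F(x+1)<x+\frac23$. Together with $F'<1$, this gives
\begin{equation}\label{Pi}
\frac{x\Pi'}{\Pi}>\frac{x^2\big(2-x/F(x+1)\big)}{x^2+F(x+1)}>\frac{2x^2(x+1)}{(2x+1)(x^2+x+\frac23)}.
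\end{equation}
Suppose that $x\geq1$. Since $\Omega$ decreases, $xG'/(2G)\leq x/(x+1)$. This does not exceed the right-hand side of \eqref{Pi}, because
\[
2x(x+1)^2-(2x+1)(x^2+x+\tfrac23)=(x-1)(x+\tfrac23)\geq0.
\]
Suppose that $x\leq1$. The right-hand side of \eqref{Pi} is then at least $x^2/2$. The recurrence $\psi'(x)=x^{-2}+\psi'(x+1)$ yields
\[
G(x)=1+2x^2\alpha(x+1)+x^4\,\frac{\Omega(x+1)}{(x+1)^2}.
\]
Here $\alpha(x+1)$ and $\Omega(x+1)/(x+1)^2$ are positive and decreasing. Moreover $\alpha(1)=\zeta(2)-\frac32<0.15$ and $\Omega(1)=\zeta(2)^2-2\zeta(3)<0.31$. As $G\geq1$, we obtain
\[
\frac{xG'}{2G}\leq2x^2\alpha(1)+\frac{2x^4\Omega(1)}{(x+1)^2}\leq x^2\Big(2\alpha(1)+\frac{\Omega(1)}2\Big)<\frac{x^2}2 .
\]

(iii) From $\psi'(\frac12)=\pi^2/2$ and $\psi''(\frac12)=-14\zeta(3)$ we get $F'(\frac12)>0.691$ and $u(\frac12)<0.2974$, whence $\lambda>2.32$. For the upper bound, let $Z=x^2\psi'(x+1)$. By (i), $Z_0<Z<x$, where $Z_0=x^2(x+\frac12)/(x^2+x+\frac13)>x-1$. The recurrence and (ii) give
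\[
\frac{F'(x)}{u(x)}=\frac{2-x^3\psi''(x+1)}{(1+Z)(1+Z-x)}<\frac{2+Z^2/x}{(1+Z)(1+Z-x)}.
\]
The last expression decreases in $Z\in[Z_0,x]$, since $2Z/(2x+Z^2)\leq1\leq1/(1+Z-x)$ there. Its value at $Z_0$ is $N_1/N_2$, with
\begin{align*}
N_1&=36x^5+108x^4+153x^3+120x^2+48x+8,\\
N_2&=18x^5+51x^4+66x^3+48x^2+20x+4.
\end{align*}
Using $126x^5+42x^3\geq145x^4$ and $20x\leq20x^2+5$, we find
\[
47N_2-20N_1=126x^5+237x^4+42x^3-144x^2-20x+28\geq382x^4-164x^2+23>0.
\]
Therefore $\lambda\leq47/20$.
\end{proof}

We turn to $m\geq2$. For $x>c$, put $w=x-c$, $P_j=\psi'(w+j\gamma)$ and $p_j=p_j(x)=P_j/P(x)$, for $0\leq j<m$. The $p_j$ decrease in $j$ and sum to $1$, and
\begin{equation}\label{fprime}
f'(x)=\sum_jF'(w+j\gamma)\,p_j^2\leq\sum_jp_j^2\leq p_0 .
\end{equation}
Note that $c\geq1$ for all $m\geq2$, unless $(m,d)=(2,1)$. We define constants $A$ and $\beta$ by the following table.
\[
\begin{array}{c|ccc}
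 & d=1 & d=2 & d=4\\ \hline
A & 1/2 & 2/3 & 5/6\\
\beta & (m+1)/(5m) & 11/30 & 11/20
\end{array}
\]

\begin{proposition}\label{prop:matrix}
Assume that $c\geq1$. For all $x>c$, and at every point of $\D_{n,m}$,
\begin{itemize}
\item[(i)] $f'(x)\leq A$;
\item[(ii)] $mf(x)\leq x-\frac{c+1}2$;
\item[(iii)] $B\geq(n-1)\beta$;
\item[(iv)] $f_i\,(a_i-a_t)\leq\frac\gamma2\min\big(\frac16,\,p_0(x_i)\big)+\frac1{16m^2}$ for every $i$.
\end{itemize}
\end{proposition}
\begin{proof}
(i) Let $Q_j=-\psi''(w+j\gamma)<P_j^2$, so that $f'=\sum_jQ_j/P^2$. For $j\geq2$ we have $Q_j\leq2AP_0P_j$. It is therefore enough to show that $Q_0+Q_1\leq A(P_0+P_1)^2$. For $d=1$, the duplication formula gives $P_0+P_1=4\psi'(2w)$ and $Q_0+Q_1=-8\psi''(2w)<8\psi'(2w)^2$, as required.

For $d=2,4$, let $Z=w^2(\psi'(w+1)+\psi'(w+\gamma))$. The ratio $r=\psi'(w+\gamma)/\psi'(w+1)$ equals $1$ if $d=2$. If $d=4$, it lies between $(w+\frac12)/(w+2)\geq\frac14$ and $1$. In both cases $(1+r^2)/(1+r)^2\leq A$. Applying the recurrence to $P_0$ and $Q_0$, we get
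\[
\frac{Q_0+Q_1}{(P_0+P_1)^2}\leq\frac{2w+AZ^2}{(1+Z)^2},
\]
and it suffices that $2w\leq A(1+2Z)$. For $d=2$ we have $Z\geq2w^2/(w+1)$, and the inequality follows from $(w-1)^2\geq0$. For $d=4$ we have $Z\geq4w^2/(2w+3)$, and it follows from $16w^2-26w+15>0$.

(ii) The points $s_j=j\gamma-c/2$ subdivide $[-c/2,c/2]$ evenly, and $P(x)=\sum_j\chi(s_j)$ for the convex function $\chi(s)=\psi'(x-c/2-s)$. This sum equals $m-1$ times the composite trapezoidal mean of $\chi$, plus the mean of its two end values. Both means are at least the integral mean of $\chi$ over $[-c/2,c/2]$. Since $c\geq1$, the latter is at least the integral mean over $[-1/2,1/2]$. Using $\psi(z+1)-\psi(z)=1/z$, we conclude that $P(x)\geq m/(x-\frac{c+1}2)$.

(iii) Let $z=t-\frac{c+1}2$, so that $z>\frac{3c-1}2\geq c$. Let $\sigma^2=\frac1m\sum_js_j^2=c\gamma(m+1)/12\geq c^2/12$. By Proposition \ref{prop:scalar}(i) and the symmetry of the $s_j$,
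\[
\frac{P(t)}m<\frac1m\sum_j\frac1{z-s_j}=\frac1m\sum_j\frac z{z^2-s_j^2}\leq\frac1z\Big(1+\frac{\sigma^2}{z^2-c^2/4}\Big).
\]
This means that $mf_t>z-V$, where
\[
V=\frac{\sigma^2}{z-(c^2/4-\sigma^2)/z}\leq\frac{6\sigma^2}{5c}=\frac{\gamma(m+1)}{10}.
\]
With (ii) we obtain $mB\geq(n-1)(\frac{c+1}2-V)$. For $m\geq3$ and $d=1,2,4$, this bounds $B/(n-1)$ from below by $\frac{m+1}{5m}$, $\frac{4m-1}{10m}$ and $\frac{8m-7}{10m}$ respectively, which suffices. For $m=2$ we have $V=c^2/(4z)\leq c^2/(6c-2)$, and the lower bounds are $3/8$ for $d=2$ and $11/20$ for $d=4$.

(iv) Take $x=x_i$. For $j<l$, the bound $F'<1$ gives $P_j-P_l\leq(l-j)\gamma P_jP_l$. Hence $f(x)(p_j-p_l)^2\leq(l-j)\gamma\,p_j^2p_l$. Let $T_j=\sum_{l>j}p_l$. As $p_l$ decreases, Chebyshev's sum inequality gives $\sum_{l>j}(l-j)p_l\leq\frac m2T_j$. Therefore
\[
f(x)\Big(\sum_jp_j^2-\frac1m\Big)=\frac{f(x)}m\sum_{j<l}(p_j-p_l)^2\leq\frac\gamma2\sum_jp_j^2T_j .
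\]
The last sum is at most $p_0$. It is also at most $1/6$, because $6p_j^2T_j\leq(p_j+T_j)^3-T_j^3$ and the right-hand sides telescope. By \eqref{fprime}, this bounds $f_i(a_i-1/m)$.

Next, $t-c>x$, so \eqref{fprime} and the convexity of $F$ give $a_t\geq F'(x)/m$. With (ii) this yields $f_i(1/m-a_t)\leq(x-1)u'(x)/m^2$. Finally $u'(1)=1-2\zeta(3)/\zeta(2)^2<1/8$, and $x>1$. Proposition \ref{prop:scalar}(ii) thus gives $(x-1)u'(x)\leq\frac{x-1}{2(x+1)^2}\leq\frac1{16}$.
\end{proof}

\subsection{Curvature of the Fisher-Rao metric}

We compute the curvature through the Lorentzian embedding introduced in \cite{lpp}, where the sign is also reduced to the superadditivity of $f/f'$. Consider the quadratic form
\[
b=\sum_{i=1}^n\frac{a_i}{f_i}dx_i^2-\frac{a_t}{f_t}dt^2,
\]
and let $\mu_1\leq\dots\leq\mu_n$ be the eigenvalues of $S=g^{-1}b$.

\begin{proposition}\label{prop:curv}
The form $b$ is positive definite, and all sectional curvatures of $\D_{n,m}$ are negative. The smallest eigenvalue of the Ricci tensor is $-\rho$, where
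\[
\rho=\frac{\mu_n(\mu_1+\dots+\mu_{n-1})}{4B}.
\]
\end{proposition}
\begin{proof}
By the Cauchy-Schwarz inequality, $dt^2\leq(\sum_if_i/a_i)\sum_ia_i\,dx_i^2/f_i$. Hence $b>0$ by Proposition \ref{prop:h}. Let $\eta$ be a primitive of $f^{-1/2}$, and set $y_i=\eta(x_i)$ and $y_0=\eta(t)$. This embeds $\D_{n,m}$ isometrically in the Minkowski space with metric $\sum_{i\geq1}dy_i^2-dy_0^2$, as the zero set of
\[
H=\sum_{i\geq1}\eta^{-1}(y_i)-\eta^{-1}(y_0).
\]
The first two derivatives of $\eta^{-1}$ at $\eta(x)$ are $\sqrt{f(x)}$ and $f'(x)/2$. So the gradient of $H$ has squared norm $-B$, and the Hessian of $H$ restricts to $b/2$. The normal is timelike and the second fundamental form is $\pm b/(2\sqrt B)$. For orthonormal $X,Y$, the Gauss equation \cite[Chapter 4]{oneill} reads
\[
K(X,Y)=-\frac{b(X,X)b(Y,Y)-b(X,Y)^2}{4B}<0.
\]
The Ricci tensor thus has eigenvalues $-\mu_i(\tr S-\mu_i)/(4B)$. The smallest is obtained for $i=n$, since $(\mu_n-\mu_i)(\tr S-\mu_n-\mu_i)\geq0$ for $i<n$.
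\end{proof}

To estimate the $\mu_i$ we use the identity
\begin{equation}\label{E}
b=a_t\,g+E,\qquad E=\diag\Big(\frac{a_i-a_t}{f_i}\Big).
\end{equation}
We begin with $m=1$, the case that determines the constant $\kappa$.

\begin{proposition}\label{prop:m1}
On $\D_{n,1}$ we have $\rho<\kappa$. Moreover, for every $x>0$,
\begin{equation}\label{limit}
\lim_{y\to\infty}\rho(x,\dots,x,y)=\frac{F'(x)}{4u(x)}-\frac{F(x)u'(x)}{4(n-1)u(x)^2}.
\end{equation}
\end{proposition}
\begin{proof}
Here $f=F$. Order the parameters increasingly, and set
\[
y=x_n,\quad \xi=x_{n-1},\quad v=u'(y)=1-a_n,\quad \Delta=u(t)-u(y),\quad U=\sum_{i<n}u(x_i),\quad \Phi=\sum_{i<n}f_i .
\]
Then $B=U-\Delta$ and $f_t-f_n=B+\Phi$.

\emph{Step 1: the eigenvalues.} By convexity, $a_i\leq a_n<a_t$. Hence $b\leq a_ng$, and $\mu_n\leq a_n$. From \eqref{E} and Proposition \ref{prop:metric},
\begin{equation}\label{trace}
\tr S=\sum_{i=1}^na_i-\frac1B\sum_{i=1}^nf_i(a_t-a_i),\qquad
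\mu_n\geq\frac{b_{nn}}{g_{nn}}=a_n-\frac{f_n(a_t-a_n)}{f_t-f_n}.
\end{equation}
We subtract these relations and use $a_i\leq F'(\xi)$ for $i<n$. This gives
\[
\sum_{i<n}\mu_i\leq\sum_{i<n}a_i-\frac{\Phi C}B,\qquad
C=u'(\xi)-u'(t)+\frac{F(y)\,(u'(y)-u'(t))}{F(t)-F(y)}>0 .
\]
To obtain $\rho<\kappa$, it is therefore enough to show that
\[
\delta:=\lambda B-a_n\sum_{i<n}a_i+\frac{a_n\Phi C}B=\sum_{i<n}\big(\lambda u(x_i)-a_na_i\big)-\lambda\Delta+\frac{a_n\Phi C}B
\]
is positive. By the definition of $\lambda$, the $i$-th term of the last sum is at least $\lambda v\,u(x_i)>0$.

\emph{Step 2: two easy cases.} If $\xi\geq3$, keep only the term $i=n-1$ of the sum. Proposition \ref{prop:scalar}(i) gives $u(\xi)>\frac12-\frac1{30}$ and $\Delta<\frac1{30}$, so $\delta>\frac{13}{30}\lambda-1>0$. In all cases we have
\[
\delta\geq-\lambda(\Delta-vU)+\frac{a_n\Phi C}B,
\]
which settles the case $\Delta\leq vU$. From now on $\xi<3$ and $\Delta>vU$. Then $B<a_nU$, and it suffices to prove that
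\begin{equation}\label{goal}
\lambda\,U(\Delta-vU)\leq\Phi\,C .
\end{equation}

\emph{Step 3: the left-hand side of \eqref{goal}.} Let $s=t-y=U+\Phi$, $r=U/s\in(0,1)$ and $\tau=s/(y+1)$. By Proposition \ref{prop:scalar}(ii), $u'(x)\leq v(y+1)^2/(x+1)^2$ for $x\geq y$. Integration gives $\Delta\leq vs/(1+\tau)$. Since $\frac\tau{1+\tau}-r\tau\leq(1-\sqrt r)^2$ and $\Phi=(1-r)s$, we get
\[
U(\Delta-vU)\leq(y+1)v\,rs\Big(\frac\tau{1+\tau}-r\tau\Big)\leq(y+1)v\,\Phi M,\qquad M=\frac{r(1-\sqrt r)}{1+\sqrt r}.
\]
Moreover $(y+1)v\leq(\xi+1)u'(\xi)$. Hence \eqref{goal} follows from
\begin{equation}\label{goal2}
\lambda M\leq\frac{C}{(\xi+1)u'(\xi)}.
\end{equation}
The maximum of $M$ is reached at $\sqrt r=(\sqrt5-1)/2$ and equals $(5\sqrt5-11)/2<0.0902$. Also $M\leq(1-r)/4=\Phi/(4s)\leq\xi/4$, because $f_i\leq x_i^2\leq\xi x_i$ for $i<n$. As $\lambda\leq2.35$,
\begin{equation}\label{M}
\lambda M\leq\min(0.212,\ 0.6\,\xi).
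\end{equation}

\emph{Step 4: the right-hand side of \eqref{goal2}.} Suppose first that $y\geq2$. On $[2,\infty)$ we have $(x+1)F'(x)<x+1\leq2x-1<2F(x)$. So $F(x)/(x+1)^2$ decreases there, and so does $Fu'$ by Proposition \ref{prop:scalar}(ii). Therefore
\[
C=u'(\xi)+\frac{F(y)u'(y)-F(t)u'(t)}{F(t)-F(y)}\geq u'(\xi).
\]
The right-hand side of \eqref{goal2} is then at least $1/4$, which is enough by \eqref{M}.

Suppose now that $y<2$, so that $\xi<2$. Since $t\geq2\xi$, we have $C\geq u'(\xi)-u'(2\xi)$, and Proposition \ref{prop:scalar}(ii) gives
\[
\frac{C}{(\xi+1)u'(\xi)}\geq\frac{\xi(3\xi+2)}{(\xi+1)(2\xi+1)^2}.
\]
For $\xi\leq\frac14$ this is at least $\frac{32}{45}\xi>0.6\,\xi$. For $\frac14\leq\xi\leq2$ it is at least $\frac{16}{75}>0.212$, because
\[
75\xi(3\xi+2)-16(\xi+1)(2\xi+1)^2=(2-\xi)(64\xi^2+31\xi-8)\geq0 .
\]
This proves \eqref{goal2}, and hence $\rho<\kappa$.

\emph{Step 5: the limit.} Let $x_1=\dots=x_{n-1}=x$ and $y\to\infty$. Since $u'(y)=O(y^{-2})$, we have $a_n,a_t\to1$, $f_n(a_t-a_n)\to0$, $f_t-f_n\to(n-1)x$ and $B\to(n-1)u(x)$. By \eqref{trace} and $\mu_n\leq a_n$,
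\[
\mu_n\to1,\qquad \tr S-\mu_n\to(n-1)F'(x)-\frac{F(x)u'(x)}{u(x)},
\]
which gives \eqref{limit}.
\end{proof}

For $m\geq2$, the function $f$ need not be convex, and $a_i$ may exceed $a_t$. To measure this effect, we set
\[
e_i=\max(a_i-a_t,0),\qquad \hat a_i=a_t+e_i,\qquad \hat a=\max_i\hat a_i,\qquad \varepsilon=\frac1B\sum_{i=1}^ne_if_i .
\]

\begin{proposition}\label{prop:m2}
At every point of $\D_{n,m}$,
\begin{equation}\label{eig}
\mu_{n-1}\leq\hat a,\qquad \mu_n\leq\hat a+\varepsilon,\qquad \sum_{i<n}\mu_i\leq\sum_{i=1}^n\hat a_i-\hat a+\varepsilon .
\end{equation}
If $m\geq2$, then $\rho\leq55/96<\kappa$, and $B$ is bounded from below by a positive constant.
\end{proposition}
\begin{proof}
In \eqref{E}, replace $E$ by $E_+=\diag(e_i/f_i)\geq E$. This can only increase the ordered eigenvalues. The new eigenvalues are those of
\[
a_tI+E_+^{1/2}g^{-1}E_+^{1/2}=\diag(\hat a_i)+\omega\omega^{\top},\qquad \omega_i=\sqrt{e_if_i/B},\qquad|\omega|^2=\varepsilon .
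\]
This matrix has trace $\sum_i\hat a_i+\varepsilon$. Its largest eigenvalue lies in $[\hat a,\hat a+\varepsilon]$, and the others are at most $\hat a$ by interlacing. This proves \eqref{eig}.

If $(m,d)=(2,1)$, the duplication formula gives $f(x)=F(2x-1)/4$. Then $f'$ is increasing and less than $1/2$, so $\varepsilon=0$ and $\hat a<1/2$. The function $F$ is superadditive and $2t-1=\sum_i(2x_i-1)+(n-1)$. Hence $4B\geq(n-1)F(1)=6(n-1)/\pi^2$, and $\rho\leq\pi^2/24<55/96$.

In the other cases $c\geq1$, and Proposition \ref{prop:matrix} applies. It gives $\hat a\leq A$, $B\geq(n-1)\beta$ and, since $n\leq2(n-1)$,
\[
\varepsilon\leq\frac2\beta\Big(\frac d{24}+\frac1{16m^2}\Big).
\]
For $d=1,2,4$, this is at most $\frac5{12}$, $\frac6{11}$ and $\frac23$ respectively. By \eqref{eig}, $\rho\leq A(A+\varepsilon)/(4\beta)$, which is at most $\frac{55}{96}$, $\frac{200}{363}$ and $\frac{25}{44}$ respectively. The largest of these numbers is $55/96<0.58<\kappa$.
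\end{proof}

We now have all the elements of the main result.

\begin{theorem}\label{thm:main}
For all $n\geq2$, $m\geq1$ and $d\in\{1,2,4\}$, the manifold $\D_{n,m}$ is complete, and every orthonormal pair of tangent vectors satisfies
\[
-\kappa<\Ric(X,X)\leq K(X,Y)<0 .
\]
The infimum of the Ricci curvature of $\D_{n,1}$ is less than $-0.51$ for every $n\geq3$, and it tends to $-\kappa$ as $n\to\infty$.
\end{theorem}
\begin{proof}
The inequalities follow from Propositions \ref{prop:curv}, \ref{prop:m1} and \ref{prop:m2}, since $\Ric(X,X)$ is a sum of sectional curvatures, one of which is $K(X,Y)$. Letting $n\to\infty$ in \eqref{limit} and then taking the supremum over $x$ shows that $\sup_{\D_{n,1}}\rho\to\kappa$. The right-hand side of \eqref{limit} increases with $n$. For $n=3$ and $x=3/2$, where $\psi'=\pi^2/2-4$ and $\psi''=16-14\zeta(3)$, it equals $0.513\ldots$

For completeness, we show that a path of finite length stays in a compact set. Let $w_i=x_i-c$. Since $f_i\leq F(w_i)<\min(w_i,w_i^2)$, Proposition \ref{prop:metric} gives
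\begin{equation}\label{grad}
|\nabla\ln w_i|^2=\frac{f_i}{w_i^2}+\frac{f_i^2}{w_i^2B}\leq1+\frac{f_i^2}{w_i^2B}\leq1+\frac1B .
\end{equation}
It is therefore enough to bound $B$ from below along the path. For $m\geq2$ this is done in Proposition \ref{prop:m2}. For $m=1$, let $x=\min_ix_i$. The convexity of $F$ makes $B$ increasing in each variable, so $B\geq F(2x)-2F(x)>0$. The function
\[
\frac{F(x)^2}{x^2\,(F(2x)-2F(x))}
\]
is bounded, as it is continuous and tends to $1/2$ at $0$ and to $2$ at infinity. By \eqref{grad}, $\ln\min_ix_i$ is then Lipschitz for $g$. Along a path of finite length, $x$ thus stays away from $0$, and so does $B$.
\end{proof}

\subsection{The curvature for large matrices}

The lower bound improves as the size of the matrices grows, but only logarithmically. The leading term is the same over $\mathbb R$, $\mathbb C$ and $\mathbb H$.

\begin{theorem}\label{thm:large}
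Let $d\in\{1,2,4\}$. As $m\to\infty$, uniformly in $n\geq2$, the infimum of the Ricci curvature of $\D_{n,m}$ is
\[
-\sup_{\D_{n,m}}\rho=-\big(1+o(1)\big)\,\frac{27}{256\ln m}\,(n-1)\ln\frac n{n-1}.
\]
In particular, the infimum of the sectional curvature of the matrix beta manifold is equivalent to $-27\ln2/(256\ln m)$.
\end{theorem}
\begin{proof}
Let $m\geq5$, $L=\ln m$ and $\Lambda=L/\gamma$. All error terms below are uniform in $n$ and in the point.

\emph{Step 1: the function $f'$.} If $w=x-c\leq1$, then $P(x)=w^{-2}+\Lambda+O(1)$ and $-P'(x)=2w^{-3}+O(1)$. Hence
\[
f(x)=O(1/L),\qquad f'(x)=\frac{2w}{(1+\Lambda w^2)^2}+O(1/L).
\]
The main term is largest at $w_*=(3\Lambda)^{-1/2}$, where its value $a_*$ satisfies $a_*^2=27\gamma/(64L)$. If $w>1$, then $F'<1$ gives
\[
\frac1{p_0}=\sum_j\frac{F(w)}{F(w+j\gamma)}\geq\sum_j\frac{F(1)}{F(1)+j\gamma}.
\]
So $p_0=O(1/L)$, and $f'(x)=O(1/L)$ by \eqref{fprime}. In particular $f$ is not convex for large $m$, and $a_t=O(1/L)$.

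\emph{Step 2: the upper bound on $\rho$.} Let $\ell$ be the number of indices with $x_i-c\leq1$. By Step 1 and Proposition \ref{prop:matrix}(iv), $e_if_i=O(1/L)$ for all $i$. Since $B\geq(n-1)/5$, we get $\varepsilon=O(1/L)$. Then \eqref{eig} gives $\mu_n\leq a_*+O(1/L)$ and $\sum_{i<n}\mu_i\leq\max(\ell-1,0)\,a_*+O(n/L)$, so that
\begin{equation}\label{rhoup}
\rho\leq\frac{\max(\ell-1,0)\,a_*^2}{4B}+O(L^{-3/2}).
\end{equation}
To estimate $B$, write it as $\sum_i(x_i/m-f_i)-(t/m-f_t)$. The $i$-th term of the sum is $\gamma+o(1)$ if $x_i-c\leq1$. Otherwise it is at least $\gamma/2+o(1)$, by Proposition \ref{prop:matrix}(ii). Let $T=(t-\frac12)/(m\gamma)\geq n(1-2/m)>1$. By Proposition \ref{prop:scalar}(i) and comparison with an integral, $P(t)\leq\gamma^{-1}\ln\frac T{T-1}$. Hence
\[
\frac tm-f_t\leq\gamma\,\phi(T)+\frac1{2m},\qquad \phi(T)=T-\Big(\ln\frac T{T-1}\Big)^{-1}.
\]
The function $\phi$ decreases, because $\ln^2\frac T{T-1}\leq\frac1{T(T-1)}$, and it tends to $1/2$ at infinity. Thus $\phi(T)\leq\phi(n)+o(1)$. As $\phi(n)\leq\phi(2)<3/5$, we have $\frac n2-\phi(n)\geq\frac n5$. The total error $o(n)$ can therefore be absorbed into a factor:
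\[
B\geq\big(1-o(1)\big)\,\gamma\,\Big(\frac{n+\ell}2-\phi(n)\Big).
\]
After substitution in \eqref{rhoup}, the bound is largest for $\ell=n$. Since $n-\phi(n)=1/\ln\frac n{n-1}$ and $(n-1)\ln\frac n{n-1}\geq\ln2$, this is the required upper bound.

\emph{Step 3: the lower bound on $\sup\rho$.} Take $x_i=c+w_*$ for all $i$. Then $a_i=(1+o(1))a_*>a_t$ for large $m$. Hence $b\geq a_1g$ and
\[
\rho\geq\frac{(n-1)a_1^2}{4B}\geq\frac{(n-1)a_1^2}4P(t).
\]
Moreover $P(t)>\sum_j(t-j\gamma)^{-1}>-\gamma^{-1}\ln(1-c/t)$, and $c/t=(1+o(1))/n$. The result follows.
\end{proof}

\section{Consequences for canonical moments}\label{sec:moments}

In \cite{lp}, sequences of $N$ canonical moments are compared and averaged in the product of $N$ beta manifolds. The reason is that a uniformly distributed moment sequence has independent, beta distributed canonical moments. Dette and Nagel \cite{dn} proved the analogous statement for real and complex $m\times m$ matrix measures on $[0,1]$. In the complex case, for instance, the $l$-th canonical moment follows the matrix beta distribution with both parameters equal to $m(N-l+1)$. The corresponding statistical manifold is the product $(\D_{2,m})^N$, to which the next result applies.

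\begin{corollary}
Let $\mathcal M$ be a finite Riemannian product of manifolds $\D_{n,m}$, of total dimension $D$. Then every finite family of points of $\mathcal M$ has a unique Fr\'echet mean. If $r$ denotes the distance to a fixed point, then
\[
\Hess\frac{r^2}2\geq g,\qquad \tr\Big(\Hess\frac{r^2}2-g\Big)\leq\frac{\kappa r^2}3 .
\]
If $V(R)$ is the volume of a geodesic ball of radius $R$, and $V_0(R)$ that of a ball of radius $R$ in $\mathbb R^D$, then
\[
1\leq\frac{V(R)}{V_0(R)}\leq e^{\kappa R^2/6}.
\]
\end{corollary}
\begin{proof}
By Theorem \ref{thm:main}, $\mathcal M$ is complete and simply connected, with $K\leq0$ and $\Ric\geq-\kappa g$. The first three properties give the existence and uniqueness of the mean \cite{karcher}, as well as the two lower bounds \cite{petersen}. Let $\theta^2=\kappa/(D-1)$. The Laplacian and volume comparison theorems \cite{petersen} give
\[
\tr\Hess\frac{r^2}2\leq1+(D-1)\,\theta r\coth\theta r,\qquad \frac{V(R)}{V_0(R)}\leq\Big(\frac{\sinh\theta R}{\theta R}\Big)^{D-1}.
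\]
We conclude with $z\coth z\leq1+z^2/3$ and $\sinh z\leq ze^{z^2/6}$.
\end{proof}

At a given scale, the deviation from Euclidean geometry measured by these two quantities is thus bounded independently of the number of moments, the number of parameters and the size of the matrices.

\section{Conclusion and future work}

The negative curvature of the beta manifold persists for all real, complex and quaternionic matrix Dirichlet families, and a lower bound holds for the whole Ricci tensor, with the best dimension-free constant $\kappa$. This constant is approached by scalar Dirichlet distributions with one very large parameter and many equal ones. For large matrices, the infimum is instead attained asymptotically near the corner of the parameter space, and it is of order $1/\ln m$. We have not determined the infimum of the Ricci curvature for fixed $n$ and $m$. For $m=1$, it would be interesting to know whether it is obtained by optimizing the limit \eqref{limit} over $x$.

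\end{document}
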